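# What SpectralNet Minimizes: Spectral Clustering at a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

SpectralNet scales spectral clustering by orthogonalizing its $k$ outputs on a minibatch of $m$ points. This changes the objective, and on a sparse graph the sampled points may share no edge at all. In this paper we identify the problem that the new objective poses. For every $m>k$, we round any network to an exactly orthonormal embedding whose expected spectral loss is at most twice the network's minibatch loss. The bound does not depend on the sparsity of the graph or on the conditioning of the outputs. We then show that the batch size acts as a cap on localization. Up to constants, logarithmic factors in the cap, and a small additive term, the minibatch optimum equals the spectral optimum over embeddings with $\|y\|^2\le m$. This yields guarantees for out-of-sample extension and for robustness to outliers. Finally, at $m=k+1$ the loss controls graph cuts linearly, without Cheeger's square root. For two clusters its optimum is then within a factor 11 of minimum linear arrangement.

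## 1 Introduction

Spectral clustering embeds data in the bottom eigenspace of a graph Laplacian. The embedding minimizes a weighted sum of squared distances, subject to an orthonormality constraint that involves the entire dataset. SpectralNet (Shaham et al., 2018) represents the embedding by a neural network and imposes the constraint on one minibatch at a time.

This substitution is usually viewed as an approximation that requires each batch to resemble the full graph. Shaham et al. accordingly use large batches, and note that they cannot guarantee that a layer fitted to one batch works on another. They also report that on Reuters, SpectralNet clusters well while the true eigenvectors do not.

We ask what problem the minibatch loss poses when the batch size is *fixed*. An argument applied to each batch separately cannot answer this. When the affinities are sparse, a typical batch graph has at least $k$ components, so its own spectral optimum is zero. Concentration does not answer it either, since a network can make its outputs so heavy-tailed that the batch covariance says nothing about the population covariance.

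We use instead an exact identity, which turns any network into a random orthonormal embedding at a cost of at most a factor 2 (Theorem 4.1). It follows that a network whose loss is small relative to the eigengap has learned the Laplacian eigenspace (Corollary 4.2 and Theorem 4.3). The same identity shows that the minibatch loss cannot profit from eigenvectors concentrated on much less than a $1/m$ fraction of the data, and this is essentially the only restriction it imposes (Theorem 4.5). At the smallest nontrivial batch size, the loss becomes a cut objective (Theorem 4.6).

## 2 Related work

Most work on minibatch orthogonalization aims to remove its effect. Pfau et al. (2019) observe that batch estimates of the covariance bias the gradient, and correct them by bilevel optimization. Chen et al. (2022) report poor convergence with small batches, and prove guarantees for a different objective that has no orthogonalization layer. We study the uncorrected objective, which is also the one stated by Ben-Ari et al. (2025).

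Analyses of related losses are perturbative. Wang et al. (2016) analyze minibatch deep CCA through the accuracy of the batch covariances. Dai et al. (2026) compute biases of order $1/m$ for Barlow Twins and VICReg, with coefficients that involve fourth moments of the features. Classical consistency theory (von Luxburg et al., 2008) applies once the sampled graph approximates the population operator. Our main bound is multiplicative, holds at every batch size, and is uniform over networks and graphs. We know of no earlier bound of this kind for SpectralNet.

The failure of spectral clustering through localized eigenvectors is well known (e.g., Zhang & Rohe, 2018). So is the square-root loss in rounding eigenvectors to partitions (Lee et al., 2014).

We borrow two tools. The expectation formulas for determinants, and the decomposition of a determinant-weighted sample, are from volume-rescaled sampling (Dereziński et al., 2022). The use of antisymmetric functions to enforce orthogonality comes from quantum mechanics (Coleman, 1963), and Pfau et al. (2024) use it to learn several eigenfunctions at once.

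## 3 The minibatch objective

### 3.1 Setup

Let $\mathcal D$ be an atomless distribution on $\mathbb R^d$. A finite dataset can be modeled by spreading each point over a small cell. Let $w\ge0$ be a fixed symmetric affinity with $\bar w=\mathbb E\,w(x,x')<\infty$, where $x,x'$ are independent draws from $\mathcal D$. Throughout, $k\ge2$, $m\ge k+1$ and $N=m-1$.

A map $F:\mathbb R^d\to\mathbb R^k$ is *admissible* if it is square integrable and $k$ independent outputs are almost surely linearly independent. The second condition makes the orthogonalization layer well defined.

Given an i.i.d. batch $x_1,\dots,x_m$, the layer computes a Cholesky factorization $CC^T=\sum_iF(x_i)F(x_i)^T$ and outputs $y_i=\sqrt m\,C^{-1}F(x_i)$. Equations (3) and (4) of Shaham et al. give the expected loss

$$J_m(F)=\mathbb E\,\frac1{m^2}\sum_{i,j=1}^m w(x_i,x_j)\|y_i-y_j\|^2 .$$

Let $J_m^*$ be its infimum over admissible maps.

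Write $a=F(x_1)$, $b=F(x_2)$ and $S=\sum_{i\ge3}F(x_i)F(x_i)^T$. Let $P$ be the rank-$k$ projection matrix with entries $y_i^Ty_j/m$. By exchangeability,

$$J_m(F)=N\,\mathbb E[w(x_1,x_2)\,\kappa],\qquad \kappa=(a-b)^T(S+aa^T+bb^T)^{-1}(a-b). \tag{1}$$

Note that $\kappa=P_{11}+P_{22}-2P_{12}\in[0,2]$.

**Connection with spectral clustering.** Call $G:\mathbb R^d\to\mathbb R^k$ *orthonormal* if $\mathbb E\,GG^T=I$, and call $\operatorname{ess\,sup}\|G\|^2$ its *coherence*. For example, normalized cluster indicators have coherence $1/p$, where $p$ is the mass of the smallest cluster. Define

$$\mathcal L(G)=\mathbb E\big[w(x,x')\|G(x)-G(x')\|^2\big],$$

$$\Lambda(\nu)=\inf\{\mathcal L(G): G\text{ is orthonormal with coherence at most }\nu\}.$$

The spectral clustering optimum is $\mathcal L^*=\Lambda(\infty)$.

The Laplacian is the operator on $L^2(\mathcal D)$ with quadratic form $\mathcal L/2$. Whenever we refer to eigenfunctions, we assume that its spectrum consists of eigenvalues $0=\lambda_1\le\dots\le\lambda_k$ and a remainder bounded below by $\lambda_{k+1}>\lambda_k$. We let $U$ be the orthonormal map formed by the first $k$ eigenfunctions. Then $\mathcal L^*=2\sum_{i\le k}\lambda_i$. Also $\|U(x)\|\ge1$, because the constant function lies in their span.

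The squared Grassmann distance $\operatorname{dist}^2(G,U)$ is the sum of the squared sines of the principal angles between the two spans.

**Separate batches.** The training algorithm of Shaham et al. fits the layer on a batch of size $m_0$ and evaluates the loss on an independent batch of size $m_1$. Since $\kappa\le(a-b)^TS^{-1}(a-b)$, that loss has expectation at least

$$\Big(1-\frac1{m_1}\Big)\frac{m_0}{m_0+1}\,J_{m_0+2}(F).$$

Every conclusion that we draw from a small loss therefore transfers to this variant. Our upper bounds concern $J_m$ itself.

### 3.2 Rounding a network

The following procedure converts $F$ into a feasible point of the spectral problem. It is used only in the analysis.

> **Algorithm 1: Gaussian damping**
>
> **Input:** an admissible map $F$ and a batch size $m$. **Output:** an orthonormal map $G$.
>
> 1. Draw $u_1,\dots,u_N$ from $\mathcal D$ and set $M=\sum_iF(u_i)F(u_i)^T$.
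> 2. Draw $Z\in\mathbb R^{k\times2}$ with independent $\mathcal N(0,(2M)^{-1})$ columns.
> 3. Set $\omega(x)=\exp(-\|Z^TF(x)\|^2/2)$ and $\Sigma=\mathbb E_x[\omega^2FF^T]$.
> 4. Return $G(x)=\omega(x)\,\Sigma^{-1/2}F(x)$.

## 4 Theoretical analysis

### 4.1 A small loss certifies the embedding

Our main result bounds the cost of Algorithm 1.

**Theorem 4.1.** *For every $m\ge k+1$ and every admissible $F$, Algorithm 1 satisfies:*

1. $\mathbb E\,\mathcal L(G)\le2J_m(F)$.
2. $\mathbb E\,\|G(x)\|^2\le m-1$ *for every fixed $x$.*
3. $\mathbb E\,[1-\omega(x)^2]=k/m$ *for an independent $x\sim\mathcal D$.*
4. $\mathbb E\,\mathcal L(G)\le J_m(F)+\epsilon_m$ *if $m\ge k+2$, where $\epsilon_m=12k\|w\|_\infty\sqrt{(k+1)/m}$.*

Thus $G$ is a linear image of $F$ after a $k/m$ fraction of the mass has been damped, on average.

The proofs of the theorems and of Proposition 4.4 are in Appendix A. The idea here is as follows. Because $Z$ has two columns, its conditional density is normalized by exactly $\det M$. Averaging over the batch turns this factor into $\det\Sigma$, which cancels the denominator of $\Sigma^{-1}$. The remaining integral over $Z$ is Gaussian. This expresses $\mathbb E\|G(x)-G(x')\|^2$ through a single batch, and an elementary inequality compares the expression with $\kappa$.

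**Corollary 4.2.** *For every admissible $F$:*

1. $J_m(F)\ge\mathcal L^*/2$.
2. $\mathbb E\operatorname{dist}^2(G,U)\le J_m(F)/\lambda_{k+1}$.
3. $\mathbb E\operatorname{dist}^2(G,U)\le\dfrac{J_m(F)-\mathcal L^*+\epsilon_m}{2(\lambda_{k+1}-\lambda_k)}$ *if $m\ge k+2$.*
4. *If $\mathcal D=(1-\varepsilon)\mathcal D_0+\varepsilon\mathcal D_1$ with $\varepsilon\le1/m$, then the minibatch loss of $F$ under $\mathcal D_0$ is at most $4J_m(F)$.*

*Proof.* Part 1 holds because $G$ is orthonormal.

Let $\theta_i\le1$ be the squared norm of the projection of the $i$th eigenfunction on the span of $G$. Then $\operatorname{dist}^2=\sum_{i\le k}(1-\theta_i)$ and

$$\mathcal L(G)/2\ge\sum_{i\le k}\lambda_i\theta_i+\lambda_{k+1}\operatorname{dist}^2 .$$

The right side is at least $\lambda_{k+1}\operatorname{dist}^2$, and also at least $\mathcal L^*/2+(\lambda_{k+1}-\lambda_k)\operatorname{dist}^2$. Theorem 4.1 now gives parts 2 and 3.

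For part 4, the loss is nonnegative, and the whole batch comes from $\mathcal D_0$ with probability $(1-\varepsilon)^m\ge1/4$. ∎

A similar conclusion holds for the map that SpectralNet deploys, whose last layer is frozen on one batch.

**Theorem 4.3.** *Suppose that $U$ has coherence at most $\nu$. Fit the orthogonalization layer of an admissible $F$ on $m-1$ independent points, and let $y(x)$ be its output on a new point. Then, for an absolute constant $c$,*

$$\mathbb E\ \min_{O^TO=I}\ \mathbb E_x\min\Big\{1,\frac{\|Oy(x)-U(x)\|^2}{\|U(x)\|^2}\Big\}\le c\Big(\frac{J_m(F)}{\lambda_{k+1}}+\frac{\nu k}m\Big).$$

The factor 2 in Theorem 4.1 cannot be replaced by 1.

**Proposition 4.4.** *Consider admissible maps whose first coordinate is constant. If $k=2$, then $J_m(F)\ge\mathcal L^*$ always. If $k\ge3$ and $m\ge k+2$, there are $\mathcal D$, $w$ and $F$ with $J_m(F)<\mathcal L^*$.*

### 4.2 The batch size caps the coherence

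We next bound the minibatch optimum from both sides.

**Theorem 4.5.** *For all $m\ge k+1$, $\nu\ge k$ and $0<\varepsilon<1$,*

$$\frac18\,\Lambda\big(11m\log_2(64k)\big)\ \le\ J_m^*\ \le\ \frac{m-1}{m-2}\cdot\frac{\Lambda(\nu)}{1-\varepsilon}+2mk\bar w\,e^{-\varepsilon^2(m-2)/(2\nu)} .$$

*In particular, for $0<\eta\le1$ and $m\ge32\nu\log(64\nu k/\eta)$, we have $J_m^*\le3\Lambda(\nu)+\eta\bar w$.*

For the lower bound, part 2 of Theorem 4.1 caps the coherence on average, and random signs turn this into a cap on a single embedding. The upper bound follows from matrix concentration.

Clipping an embedding and orthonormalizing it again shows that $\Lambda(\nu)\to\mathcal L^*$ as $\nu\to\infty$. Hence $\limsup_mJ_m^*\le\mathcal L^*$. For bounded $w$, Corollary 4.2 then gives consistency under any eigengap: if $J_m(F_m)-J_m^*\to0$, the rounded maps converge to the eigenspace.

### 4.3 The smallest batch

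At $m=k$ the loss does not depend on $F$. At $m=k+1$ it measures cuts. Define the minimum linear arrangement value

$$\mathrm{MLA}=\inf_r\ \mathbb E\big[w(x,x')\,|r(x)-r(x')|\big],$$

where $r$ ranges over maps for which $r(x)$ is uniform on $[0,1]$.

**Theorem 4.6.**

1. *Let $F$ be admissible. Draw $t\ge6$ independent hyperplanes through the origin, each spanned by $k-1$ random outputs. Partition the data by the cell that contains $F(x)$. Then*

$$\mathbb E\big[w(x,x')\mathbf 1\{x,x'\text{ in different cells}\}\big]\le\frac tk\,J_{k+1}(F),\qquad \mathbb E\sum_{\text{cells }A}\mathcal D(A)^2\le\frac1k+\Big(\frac34\Big)^t .$$

2. *For $k=2$, we have $\mathrm{MLA}\le J_3^*\le11\,\mathrm{MLA}$.*

With $t=O(\log k)$, the cells are about as small as $k$ equal clusters, and the cut weight is linear in the loss. The reason is that whenever the other $k-1$ points of a batch separate the ends of an edge, that edge has $\kappa\ge1$, however close its ends are.

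**Corollary 4.7.** *Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $J_3^*$ for $k=2$ within any constant factor.*

*Proof.* Under this hypothesis, Raghavendra et al. (2012) prove the same hardness for $\mu=\min_\sigma\sum_{i,j}W_{ij}|\sigma(i)-\sigma(j)|$, where $W$ is a loopless graph on $n$ vertices and $\sigma$ is a permutation.

Let $\mathcal D$ be uniform on $[0,1]$, divided into $n$ equal intervals, and let $w=W_{ij}$ between intervals $i$ and $j$. Arranging whole intervals gives $\mathrm{MLA}\le\mu/n^3$.

Conversely, given $r$, draw one point $x_i$ from each interval and let $\sigma$ sort these points by $r$. For $i\ne j$ put $\delta=\mathbb E|r(x_i)-r(x_j)|$. The densities of the variables $r(x_l)$ sum to $n$. Hence $\mathbb E|\sigma(i)-\sigma(j)|\le1+n\delta$, and also $\delta\ge1/(4n)$. Thus $\mu\le5n^3\,\mathrm{MLA}$, and Theorem 4.6 completes the proof. ∎

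## 5 Illustrative examples

**Sparse affinities.** Let $U$ have coherence $\nu$, and let $m\ge32\nu\log(64\nu k/\eta)$. If $J_m(F)\le J_m^*+\eta\bar w$, then the error in Theorem 4.3 is

$$O\Big(\frac{\mathcal L^*+\eta\bar w}{\lambda_{k+1}}+\frac{\nu k}m\Big).$$

The probability that two points are neighbors does not appear. The bound holds even when nearly all batches contain no edge.

**Outliers.** Start from a connected clean graph, and let $U$, $\nu$, $\lambda_{k+1}$ and $\mathcal L_0^*$ refer to it. Add $k-1$ isolated groups of total mass $\varepsilon\le1/m$. Every exact spectral minimizer now has zero loss and is constant on the clean data, however small $\varepsilon$ is.

The minibatch objective behaves differently. Extending $U/\sqrt{1-\varepsilon}$ by zero shows that $\Lambda(2\nu)\le\mathcal L_0^*$. Take $m\ge64\nu\log(128\nu k/\eta)$ and $J_m(F)\le J_m^*+\eta\bar w$. By Theorem 4.5 and Corollary 4.2, rounding $F$ on the clean data gives

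$$\mathbb E\operatorname{dist}^2(G,U)\le\frac{12\mathcal L_0^*+8\eta\bar w}{\lambda_{k+1}} .$$

This is a possible explanation of the Reuters observation, which we have not tested.

**A circle.** Let $k=2$, let $\mathcal D$ be uniform on a circle of length 1, and let $w=1/(2\sigma)$ for pairs within distance $\sigma<1/2$ and zero otherwise. The map $(1,\sqrt2\cos2\pi x)$ gives $\mathcal L^*\le14\sigma^2$. In any arrangement, the position of a random neighbor has density at most $1/(2\sigma)$, so $J_3^*\ge\mathrm{MLA}\ge\sigma/2$. The minibatch optimum is therefore at least of the order of a balanced cut, while the spectral optimum is quadratically smaller.

## 6 Conclusions

Minibatch orthogonalization defines a family of clustering problems indexed by the batch size. Each bounds the spectral optimum up to a factor 2. Smaller batches exclude more localized embeddings, and for two clusters the smallest batch gives linear arrangement up to constants.

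Our results concern the expected loss for a fixed affinity. They do not address the convergence or variance of stochastic gradients, or neighbor graphs rebuilt within each batch. The best constant in the inequality $\mathcal L^*\le cJ_m^*$ lies in $(1,2]$, and we have not determined it.

## A Section 4 proofs

### A.1 Preliminaries

**Definition A.1.** For a positive semidefinite matrix $S$ and vectors $a,b$, let

$$t_S(a,b)=\frac{a^T\operatorname{adj}(S)\,b}{\det\big(S+\frac12aa^T+\frac12bb^T\big)},\qquad \ell_a=t_S(a,a),\qquad \rho=\ell_a+\ell_b-2t_S(a,b),$$

with $0/0=0$.

Since $\det(S+aa^T)=\det S+a^T\operatorname{adj}(S)a$, we have $0\le\ell_a\le1$. When $S+aa^T$ is invertible, $\ell_a$ is the leverage $a^T(S+aa^T)^{-1}a$.

**Lemma A.2.** *Let $S$ be distributed as in (1). For all $x,x'$,*

$$\mathbb E\,G(x)^TG(x')=N\,\mathbb E\,t_S(F(x),F(x')).$$

*Proof.* Fix $Z$ and put $s=\mathbb E_x\,\omega^2$. For i.i.d. points $u_i\sim\mathcal D$ and any $r\times r$ minor $\Delta$,

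$$\mathbb E\Big[\Delta\Big(\sum_{i\le n}F(u_i)F(u_i)^T\Big)\prod_{i\le n}\omega(u_i)^2\Big]=\frac{n!}{(n-r)!}\,s^{n-r}\Delta(\Sigma). \tag{2}$$

Indeed, Cauchy–Binet writes the minor as a sum of $\binom nr$ products of two determinants. Expanding both determinants shows that each weighted term has expectation $r!\,s^{n-r}\Delta(\Sigma)$.

Given the batch, $Z$ has density

$$\pi^{-k}\det(M)\,e^{-\operatorname{tr}Z^TMZ}=\pi^{-k}\det(M)\prod_{i\le N}\omega(u_i)^2. \tag{3}$$

By (2), its marginal density is $\pi^{-k}\frac{N!}{(N-k)!}s^{N-k}\det\Sigma$. With $a=F(x)$ and $b=F(x')$, this gives

$$\mathbb E\,G(x)^TG(x')=\pi^{-k}\frac{N!}{(N-k)!}\int s^{N-k}\,\omega(x)\omega(x')\,a^T\operatorname{adj}(\Sigma)\,b\ dZ .$$

Apply (2) with $n=N-1$ and $r=k-1$ to the entries of the adjugate. The right side becomes

$$N\pi^{-k}\int\mathbb E\Big[a^T\operatorname{adj}(S)\,b\ e^{-\operatorname{tr}Z^T(S+\frac12aa^T+\frac12bb^T)Z}\Big]dZ .$$

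Integrating over $Z$ first gives the claim.

The exchange of integrals is valid for $a=b$, where the integrand is nonnegative and the result is at most $N$. In general, $\operatorname{adj}(S)\succeq0$, so the absolute value of the integrand is at most the average of those for $(a,a)$ and $(b,b)$. ∎

**Lemma A.3.** *If $S+aa^T$ and $S+bb^T$ are invertible, then*

$$\rho\le2\kappa\qquad\text{and}\qquad\rho\le\kappa+6\big(\ell_a\sqrt{\ell_b}+\ell_b\sqrt{\ell_a}\big).$$

*Proof.* By continuity we may assume that $S$ is invertible, and by a change of basis that $S=I$. Put

$$\alpha=\|a\|^2,\quad\beta=\|b\|^2,\quad p=a^Tb,\quad q=\alpha\beta-p^2,\quad h=\tfrac{\alpha+\beta}2,\quad\delta=\|a-b\|^2\le4h .$$

Let $Q_1=1+2h+q$ and $Q_2=1+h+q/4$. Computing with the $2\times2$ Gram matrix of $a$ and $b$ gives

$$\kappa=\frac{\delta+2q}{Q_1},\qquad\rho=\frac\alpha{1+\alpha}+\frac\beta{1+\beta}-\frac{2p}{Q_2}. \tag{4}$$

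By concavity,

$$\rho\le\frac{2h}{1+h}-\frac{2p}{Q_2}=\frac1{Q_2}\Big(\delta+\frac h{1+h}\cdot\frac q2\Big)\le\frac{\delta+q/2}{Q_2}.$$

The first inequality follows from

$$(2\delta+4q)Q_2-(\delta+q/2)Q_1=\delta+\tfrac72q+\tfrac12q^2+q(3h-\delta/2)\ge0 .$$

For the second, assume $\alpha\ge\beta$. If $\beta\ge1$, then $\rho-\kappa\le\kappa\le2\le6\ell_a\sqrt{\ell_b}$.

Now let $\beta\le1$. Since $Q_1\le(1+\alpha)(1+\beta)$ and $p^2\le\alpha\beta$,

$$\kappa=\frac{\alpha+\beta+2q}{Q_1}-\frac{2p}{Q_1}\ge\ell_a+\ell_b-2\ell_a\ell_b-\frac{2p}{Q_1}.$$

Hence

$$\rho-\kappa\le2\ell_a\ell_b+\frac{2|p|}{Q_2}\cdot\frac{Q_1-Q_2}{Q_1}.$$

Here $|p|\le\sqrt{2\alpha\ell_b}$, $Q_2\ge\sqrt{2\alpha}$, $Q_1-Q_2\le7\alpha/4$ and $Q_1\ge1+\alpha$. The right side is therefore at most $(2+\frac72)\ell_a\sqrt{\ell_b}$. ∎

### A.2 Proof of Theorem 4.1

Lemma A.2 gives

$$\mathbb E\,\mathcal L(G)=N\,\mathbb E[w(x_1,x_2)\,\rho].$$

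The hypothesis of Lemma A.3 holds almost surely because $N\ge k$, so (1) gives part 1. Part 2 is Lemma A.2 with $x=x'$.

For part 3, (3) gives $\mathbb E[\omega(x)^2\mid M,x]=\det M/\det(M+F(x)F(x)^T)$. This is one minus the leverage of $x$ among $m$ exchangeable points, and the $m$ leverages sum to $k$.

For part 4, note that $\ell_a$ is the leverage of $x_1$ after $x_2$ is deleted from the batch. The $N$ remaining leverages sum to $k$. By symmetry,

$$\mathbb E\,\ell_a=\frac kN,\qquad\mathbb E[\ell_aP_{22}]=\frac kN\cdot\frac km .$$

The Sherman–Morrison formula gives $\ell_b=P_{22}+P_{12}^2/(1-P_{11})$. The last term has mean $k/(mN)$, since $\sum_{j\ne1}P_{1j}^2=P_{11}(1-P_{11})$. Therefore $\mathbb E[\ell_a\ell_b]\le k(k+1)/(mN)$, and Cauchy–Schwarz gives

$$\mathbb E\big[\ell_a\sqrt{\ell_b}\big]\le\sqrt{\mathbb E\ell_a\cdot\mathbb E[\ell_a\ell_b]}\le\frac kN\sqrt{\frac{k+1}m}.$$

The second inequality of Lemma A.3 completes the proof. ∎

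### A.3 Proof of Theorem 4.3

Let $\eta=J_m(F)/\lambda_{k+1}+\nu k/m$. Run Algorithm 1 on the batch used to fit the layer. Rotate $G$ to align its principal vectors with those of $U$, so that $\mathbb E_x\|G-U\|^2\le2\operatorname{dist}^2(G,U)$. Put

$$V=G/\omega,\qquad s=\mathbb E_x\,\omega^2,\qquad\xi=\mathbb E_x\|G-U\|^2+\nu(1-s).$$

These depend only on $Z$, and $V$ is an invertible linear image of $F$. Theorem 4.1 and Corollary 4.2 give $\mathbb E\xi\le2\eta$.

We first bound $R=\frac1N\sum_i\|V(u_i)-U(u_i)\|^2$. By (3) and Cauchy–Binet, the law of the batch given $Z$ is as follows. A uniformly chosen set of $k$ points has joint density $\det(G(u_i))^2/k!$ relative to $\mathcal D^k$, so each of them has marginal density $\|G\|^2/k$. The other points are i.i.d. with density $\omega^2/s$.

The i.i.d. points contribute to $R$, in conditional expectation, at most

$$s^{-1}\mathbb E_x\|G-\omega U\|^2\le2\xi/s .$$

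This is at most $4\xi$ if $s\ge1/2$. If $s<1/2$, then $4\xi\ge1$.

For the $k$ special points, call $x$ bad if $\|V(x)\|^2>16\nu$. At a bad point there are two cases. If $\|G\|^2>4\nu$, then $\|G\|\le2\|G-U\|$. Otherwise $\omega<1/2$, and $\|G\|^2\le\frac{16}3\nu(1-\omega^2)$. So some special point is bad with conditional probability at most $\mathbb E_x[\|G\|^2\mathbf 1_{\rm bad}]\le6\xi$. If none is bad, they contribute at most $25\nu k/N$. Altogether,

$$\mathbb E\min\{1,R\}\le10\,\mathbb E\xi+25\nu k/N=O(\eta).$$

Unconditionally the $u_i$ are i.i.d. from $\mathcal D$. Hence $B=\frac1N\sum_iU(u_i)U(u_i)^T-I$ satisfies $\mathbb E\|B\|_F^2\le\nu k/N$. Let $H=\frac1N\sum_iV(u_i)V(u_i)^T$ and $\gamma=\|H^{1/2}-I\|$. Weyl's inequality for singular values gives $\gamma\le\sqrt R+\|B\|_F$, so $\mathbb E\min\{1,\gamma^2\}=O(\eta)$.

Both $y$ and $H^{-1/2}V$ are linear images of $F$ with identity second moment on the batch. Thus $Oy=H^{-1/2}V$ for an orthogonal $O$, and

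$$Oy-U=\omega^{-1}H^{-1/2}\big(G-\omega H^{1/2}U\big).$$

When $\omega\ge1/2$ and $\gamma\le1/2$, this identity and $\|U\|\ge1$ give

$$\min\Big\{1,\frac{\|Oy-U\|}{\|U\|}\Big\}\le4\big(\|G-U\|+1-\omega+\min\{1,\gamma\}\big).$$

In the other cases the right side exceeds 1, so the inequality always holds. Squaring and taking expectations proves the theorem. ∎

### A.4 Proof of Proposition 4.4

A constant coordinate implies $P\mathbf 1=\mathbf 1$. Summing $\kappa$ over all pairs in the batch then gives $m(k-1)$, so

$$N\,\mathbb E\kappa=2(k-1). \tag{5}$$

**Two clusters.** Let $F=(1,f)$ and condition on $x_3,\dots,x_m$. Let $Q_0$ be the centered sum of squares of their values, and let $u,v$ be $f(x_1),f(x_2)$ measured from their mean. Then $\kappa=(u-v)^2/Q$, where

$$Q=Q_0+(1-\tfrac1m)(u^2+v^2)-\tfrac2muv .$$

Equivalently, $(1-\frac1m)\kappa=1-K(u,v)$, with

$$K(u,v)=\big(Q_0+2(1-\tfrac2m)uv\big)\int_0^\infty e^{-tQ}\,dt .$$

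Since $e^{2tuv/m}$ is a positive semidefinite kernel, so is $K$, and $K(u,u)=1$. (If $m=3$, discard the null event $uv=0$.) Hence $\kappa$ is a squared distance in a Hilbert space.

Every scalar function $g$ satisfies $\mathcal L(g)\ge\frac12\mathcal L^*\,\mathbb E(g(x)-g(x'))^2$, as one sees by standardizing $g$ and pairing it with the constant function. Applying this to each Hilbert coordinate and using (5) gives $J_m(F)\ge\mathcal L^*$.

**Three or more clusters.** Let $F(x)=(1,x)$ on $\mathbb R^{k-1}$, and first form $S$ from uniform points of the unit cube. It is invertible almost surely. Consider the following outputs, padded with zeros:

$$a=(1,t,0),\qquad b_j=(1,t^3,jt),\qquad c_j=(1,jt,t),\qquad j=1,\dots,r .$$

In the norm defined by $S^{-1}$, (4) reads

$$2-\kappa(u,v)=\frac{2+\|u+v\|^2}{1+\|u\|^2+\|v\|^2+\|u\wedge v\|^2}.$$

Let $t\to\infty$. Since $a-t^{-2}b_j\to e_1$ and $t^{-3}b_j\to e_2$, the value at $(a,b_j)$ tends to $\|e_2\|^2/(\|e_2\|^2+\|e_1\wedge e_2\|^2)$. Call its expectation $\theta\in(0,1)$. For every other pair of distinct outputs the wedge dominates, and the limit is zero.

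Give $a$, $b_j$ and $c_j$ the weights $\theta/2$, $-1/r$ and $(1-\theta/2)/r$. These weights $f_u$ sum to zero, so

$$\lim_{t\to\infty}\sum_{u,v}f_uf_v\,\mathbb E\kappa(u,v)\ge\frac{\theta^2}2-\frac4r .$$

Fix $r$, and then $t$, so that the sum is positive.

Obtain $\mathcal D$ by moving a small mass from the cube to small disjoint balls around these points. Let $h=f_u/\mathcal D(\text{ball}_u)$ on the ball around $u$, and $h=0$ elsewhere. By bounded convergence, $\mathbb E[h(x_1)h(x_2)\kappa]>0$ when the mass and the radii are small enough.

Set $w=1-\eta\,h(x)h(x')$, with $\eta>0$ small enough that $w\ge0$. By (5), $J_m(F)<2(k-1)$. Since $\mathbb Eh=0$, every orthonormal $G$ has

$$\mathcal L(G)=2k-2\|\mathbb EG\|^2+2\eta\|\mathbb E\,hG\|^2\ge2(k-1).\qquad∎$$

### A.5 Proof of Theorem 4.5

**Lower bound.** Fix an admissible $F$ and put $J=J_m(F)$. The operator with kernel $\mathbb E\,G(x)^TG(x')$ is an average of rank-$k$ projections. Its nonzero eigenvalues $\tau_i$ therefore lie in $(0,1]$ and sum to $k$. Let $\varphi_i$ be the corresponding orthonormal eigenfunctions.

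View $G(x)$ as a vector in the Hilbert space of square-integrable functions of $Z$. The singular value decomposition gives it the coordinates $\sqrt{\tau_i}\,\varphi_i(x)$ in an orthonormal system. By Theorem 4.1,

$$\sum_i\tau_i\varphi_i(x)^2\le N\ \text{ a.e.},\qquad\sum_i\tau_i\,\mathcal L(\varphi_i)\le2J .$$

Choose disjoint finite index sets $I_1,\dots,I_k$ whose weights $\sigma_j=\sum_{i\in I_j}\tau_i$ lie in $[\frac12,1]$. This can be done greedily, since weight at least 1 remains before each choice. Take a single weight of at least $\frac12$ if there is one, and otherwise add weights until the sum reaches $\frac12$.

With independent random signs $\epsilon_i$, set

$$g_j=\sigma_j^{-1/2}\sum_{i\in I_j}\epsilon_i\sqrt{\tau_i}\,\varphi_i .$$

The map $g=(g_1,\dots,g_k)$ is always orthonormal, and $\mathbb E_\epsilon\mathcal L(g)\le4J$. The function $v(x)=\mathbb E_\epsilon\|g(x)\|^2$ is at most $2N$ and has mean $k$.

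Let $r=\lceil\log_2k\rceil+5$ and $R=8rN$. Khintchine's inequality, with constant $(2r-1)!!\le r^r$, and Minkowski's inequality give $\mathbb E_\epsilon\|g\|^{2r}\le(rv)^r$. Hence

$$\mathbb E_\epsilon\mathbb E_x\big[\|g\|^2\mathbf 1\{\|g\|^2>R\}\big]\le\mathbb E_x\frac{(rv)^r}{R^{r-1}}\le rk\,4^{1-r}\le\frac1{16}.$$

By Markov's inequality, some choice of signs has $\mathcal L(g)\le6J$ and inner expectation at most $1/4$.

Project this $g$ radially onto the ball of radius $\sqrt R$. The projection is 1-Lipschitz, so the loss does not increase, and the second moment matrix remains at least $\frac34I$. Orthonormalizing gives a map with loss at most $8J$ and coherence at most $\frac43R\le11m\log_2(64k)$.

**Upper bound.** Let $G$ be any orthonormal map with coherence at most $\nu$, and form $S$ from $G$. The matrix Chernoff bound (Tropp, 2012) concerns a sum of $n$ independent positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $\nu$. It states that the smallest eigenvalue exceeds $(1-\varepsilon)n$, except with probability at most $ke^{-\varepsilon^2n/(2\nu)}$. Take $n=m-2$. On this event, which is independent of $x_1,x_2$,

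$$\kappa\le\frac{\|G(x_1)-G(x_2)\|^2}{(1-\varepsilon)(m-2)} .$$

The map $G$ need not be admissible, so let $F_t=G+t(1,\zeta,\dots,\zeta^{k-1})$, where $\zeta:\mathbb R^d\to[0,1]$ is a Borel injection. The determinant of $k$ independent outputs is a polynomial in $t$. Its leading coefficient is a Vandermonde determinant, which is nonzero almost surely. By Fubini's theorem, $F_t$ is admissible for almost every $t$.

Let $t\to0$ along such values. In (1), use dominated convergence on the Chernoff event and $\kappa\le2$ on its complement. This gives the upper bound.

For the last assertion, take $\varepsilon=1/2$ and note that $m\ge4$. The multiplicative factor is then at most 3, and the additive term is at most $2mk\bar w\,e^{-m/(16\nu)}\le64\nu k\bar w\,e^{-m/(32\nu)}\le\eta\bar w$. ∎

### A.6 Proof of Theorem 4.6

**Part 1.** When $m=k+1$, we have $P=I-zz^T$, where $z$ is a unit vector with $\sum_iz_iF(x_i)=0$. Thus $\kappa=2-(z_1-z_2)^2$.

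Let $n$ be normal to the span of $F(x_3),\dots,F(x_m)$. Then $z_1n^Ta+z_2n^Tb=0$. If this hyperplane separates $a$ from $b$, then $z_1z_2\ge0$, and so $\kappa\ge1$. By (1),

$$\mathbb E\big[w(x,x')\mathbf 1\{\text{a random hyperplane separates }F(x),F(x')\}\big]\le J_{k+1}(F)/k. \tag{6}$$

A union bound gives the first claim.

For the second, let $\psi(u_1,\dots,u_k)=\operatorname{sign}\det(F(u_1),\dots,F(u_k))$ and

$$\tau(x,x')=\mathbb E\,\psi(x,u_2,\dots,u_k)\,\psi(x',u_2,\dots,u_k).$$

This kernel defines a positive semidefinite operator of trace 1. Its norm is at most $1/k$ (Coleman, 1963). To see this, let $\Pi_i$ project onto a unit function $f$ in the $i$th variable. Antisymmetry gives $\Pi_i\Pi_j\psi=0$ for $i\ne j$, so

$$k\langle f,\tau f\rangle=\sum_i\|\Pi_i\psi\|^2\le1 .$$

Consequently $\mathbb E\,\tau(x,x')^2\le1/k$.

Two points share a cell with probability $((1+\tau)/2)^t$. This is at most $(3/4)^t$ when $\tau\le1/2$. For $\tau\in[\frac12,1]$, convexity gives $((1+\tau)/2)^3\le\tau$, so the probability is at most $\tau^2$. Averaging over $x,x'$ proves the claim.

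**Part 2.** For an admissible $F$, the line spanned by $F(x)$ has an atomless law on the projective circle. Reparametrize this circle by cumulative mass, to obtain a uniform variable $\vartheta(x)\in\mathbb R/\mathbb Z$. Let $\delta$ be the circular distance between $\vartheta(x)$ and $\vartheta(x')$.

The lines that separate $F(x)$ from $F(x')$ form one of the two arcs between these positions, so they have mass at least $\delta$. By (6), $\mathbb E[w\delta]\le J_3(F)/2$. Cutting the circle at a uniform point gives an arrangement in which the expected distance of the pair is $2\delta(1-\delta)$. Hence $\mathrm{MLA}\le J_3(F)$.

Conversely, given an arrangement $r$, take the admissible map $F=(1,r)$. Let $\delta=|r(x_1)-r(x_2)|$, and let $u$ be the offset of $r(x_3)$ from the midpoint of these two values. Then $\kappa=\delta^2/(\delta^2/2+2u^2/3)$, and $u$ has conditional density at most 1. Therefore

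$$\mathbb E[\kappa\mid x_1,x_2]\le\int_{-\infty}^\infty\frac{\delta^2\,du}{\delta^2/2+2u^2/3}=\sqrt3\,\pi\,\delta .$$

By (1), $J_3^*\le2\sqrt3\,\pi\,\mathrm{MLA}\le11\,\mathrm{MLA}$. ∎
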